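# The Exact Minimax Error of Distributed Stochastic GNE Seeking with Affine Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network of players can compute a variational stochastic generalized Nash equilibrium when communication and sampling follow a given finite schedule. The games have arbitrary dimension, convex and possibly nonsmooth private costs, a monotone affine coupling, and a shared linear equality constraint. The schedule is known in advance and may be directed, time-varying, delayed and asynchronous. We prove that the minimax mean-square error equals the value of an explicit semidefinite program of polynomial size. The dual program yields schemes that come arbitrarily close to this value with one augmented best response per step. The matching lower bound allows unlimited message sizes. It holds for span methods with exact oracles, and for all dimension-free randomized methods when the oracles have any positive tolerance. For strongly monotone games on trees and complete graphs, we evaluate the asymptotic error in closed form, including its constant.

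## I. Introduction

In a stochastic generalized Nash equilibrium (GNE) problem, players minimize interdependent expected costs while sharing resources. Under partial-decision information, they learn about one another only through a communication network. Two budgets therefore limit their accuracy: the samples they draw and the messages they exchange.

Huang and Hu [1] proposed an augmented best-response method for this problem. Each player minimizes its cost plus a proximal term and a linear price term, using stochastic subgradients for the expectation. They prove almost-sure convergence when the sample sizes grow fast enough, and they ask for convergence rates and for less demanding sampling. We address the question behind both requests: given who hears from whom and when, and when samples are drawn, what is the smallest error that can be guaranteed, and by which method?

Convergent methods under partial-decision information appear in [2]–[4], and rates without shared constraints in [5]. Inexact and corrected best responses are analyzed in [6]–[8]. These results are upper bounds for particular methods. Lower bounds that are tight up to constant factors are known for several neighboring problems: distributed minimization [9], [10], affine constraints [11], [12], distributed saddle problems [13], and variational inequalities with delays [14]. Describing information flow by a partial order follows the graph oracle model of [15].

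Exact complexities are known for some centralized problems [17], [18], through performance estimation [16]. Our passage from a dual solution to an algorithm builds on Drori and Taylor [19], who turn multipliers of orthogonality constraints into step coefficients. Semidefinite descriptions of linear operators appear in [20], and [21] uses performance estimation to evaluate given decentralized methods. Hard instances built from chains of hidden directions go back to [22]. We know of no earlier exact minimax result for equilibrium seeking over general networks.

Our contributions concern games with affine coupling, a cost structure shared by both examples of [1].

1. For every finite schedule, the minimax error is the value of one semidefinite program (Theorem 1). Each feasible point of the program is a hard game. Each strictly feasible dual point is an augmented best-response scheme. In our oracle model, longer messages and further local optimization do not improve on these schemes, even by a constant factor.

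2. Suppose the game is strongly monotone, one hop takes as long as $T$ samples, and the horizon is $K$ hops. On a tree or a complete graph, the minimax error as $K\to\infty$ is
$$
(1+o(1))\min_{c}\sum_i\frac1{\mu_i}\left(\frac{M_i}{\sqrt{KT}}+\frac{B\alpha_i\operatorname{dist}(i,c)}{K}\right)^2+o(K^{-2})
$$
(Theorem 2). Here $\mu_i$, $M_i$ and $\alpha_i$ are player $i$'s monotonicity modulus, sample bound and constraint norm. The number $B$ bounds the equilibrium price, and $c$ ranges over a metric tree containing the players. On every connected graph, $T=1$ already gives the optimal leading constant per sample.

Section II gives the model and Section III the scheme. Section IV states the main results, Section V applies them, and Section VI concludes. Proofs are in the Appendix.

*Basic Notations:* Norms are Euclidean or spectral. The vector of ones is $\mathbf 1$, and $\operatorname{blkd}$ denotes block-diagonal concatenation. We write $X\succeq0$ and $X\succ0$ for positive semidefinite and positive definite matrices.

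## II. Problem Formulation

### A. Stochastic Game and Variational Equilibria

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a Euclidean space to minimize
$$
\mathbb J_i(x)=h_i(x_i)+q_i(x_i)+\tfrac12\langle x_i,C_{ii}x_i\rangle+\sum_{j\ne i}\langle x_i,C_{ij}x_j\rangle,
\tag{1}
$$
subject to the shared constraint $\sum_iA_ix_i=0$. The function $h_i$ includes the indicator of the local feasible set. The function $q_i$ is an expected cost that can only be sampled.

Fix parameters $\mu_i,L_{ij},M_i,\alpha_i\ge0$ with $L_{ii}\ge\mu_i$, and $R,B>0$.

**Assumption 1 (Private Costs).** Each $h_i$ is proper, closed and convex. Each $q_i$ is convex and $M_i$-Lipschitz on the whole space.

**Assumption 2 (Coupling).** Each $C_{ii}$ is symmetric, $\|C_{ij}\|\le L_{ij}$, and $\|A_i\|\le\alpha_i$. The matrix $C=[C_{ij}]$ satisfies $\langle x,Cx\rangle\ge\sum_i\mu_i\|x_i\|^2$ for all $x$.

**Assumption 3 (Existence).** There are $x^*,\lambda^*$ with $\|x^*\|\le R$, $\|\lambda^*\|\le B$ and $\sum_iA_ix_i^*=0$, such that
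$$
g_i^*+\gamma_i^*+(Cx^*)_i+A_i^T\lambda^*=0
\tag{2}
$$
for some $g_i^*\in\partial h_i(x_i^*)$ and $\gamma_i^*\in\partial q_i(x_i^*)$.

Thus $x^*$ is a variational GNE with price $\lambda^*$. The error of an output $\hat x$ is
$$
\operatorname{err}(\hat x)=\sum_i\mu_i\|\hat x_i-x_i^*\|^2 .
$$
Subtracting two copies of (2) shows that it does not depend on which solution is chosen.

**Remark 1.** A capacity constraint $\sum_iA_ix_i\le\bar c$ is represented by an additional *supplier*. This player has feasible set $\{x_0\le\bar c\}$, zero cost and $A_0=-I$. Our upper bounds thereby cover capacity constraints. Exactness is claimed for the equality form.

### B. Network and Oracle Model

**Definition 1 (Schedule).** A schedule consists of:

- steps $(i,t)$ for $1\le t\le n_i$;
- a partial order $\preceq$ on the steps, with $(i,t)\preceq(i,t+1)$;
- sampling sets $\mathcal S_i\subseteq\{1,\dots,n_i-1\}$.

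The relation $b\preceq a$ means that everything known at the end of step $b$ is available at step $a$.

The players know the schedule and the parameters. During a step, player $i$ may adaptively call two deterministic oracles.

- *Products:* multiply a vector by $C_{ij}$ (any $j$), by $A_i$, or by $A_i^T$.
- *Augmented best response:* given a vector $p$ and scalars $k_1,k_2,k_3$ with $Q=k_1I+k_2C_{ii}+k_3A_i^TA_i\succ0$, obtain
$$\operatorname*{argmin}_v\ h_i(v)+\tfrac12\langle v,Qv\rangle+\langle p,v\rangle .$$

At the end of a step $t\in\mathcal S_i$, the player also requests one *sample* at a point $y$ of its choice. The answer $\gamma_i^t$ arrives at step $t+1$. Conditionally on the past, its mean lies in $\partial q_i(y)$ and its second moment is at most $M_i^2$. Player $i$ outputs $\hat x_i$ at step $n_i$.

A *span method* chooses every vector argument and every output in the span of the answers available at that step in the relevant space. This is the usual model for distributed lower bounds [9], [10], [13].

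The oracles have *tolerance* $\varepsilon$ if a product with $v$ may be wrong by $\varepsilon\|v\|$, and the arguments $p$ and $y$ may be moved by $\varepsilon\|p\|$ and $\varepsilon\|y\|$ before the answer is generated.

**Definition 2 (Minimax Errors).** The worst-case error of a method is the supremum of $\mathbb E\operatorname{err}(\hat x)$ over all dimensions, all games satisfying Assumptions 1–3, and all admissible oracles.

- $\mathcal R_{\rm span}$ is its infimum over span methods with exact oracles.
- $\mathcal R_\varepsilon$ is its infimum, under tolerance $\varepsilon$, over all *dimension-free* randomized methods. These are the methods whose number of oracle calls has some bound independent of the dimension.

## III. An Optimal Augmented Best-Response Scheme

### A. The Semidefinite Program

Add a *terminal* index $(i,n_i+1)$ for each player. Let $\mathcal I_i$ be the set of player $i$'s indices and $\mathcal I=\bigcup_i\mathcal I_i$. In sums over indices, $i$ is the owner of $a$ and $j$ is the owner of $b$. For $a=(i,t)$, write
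$$
b\lhd a\quad\Longleftrightarrow\quad t\ge2\ \text{ and }\ b\preceq(i,t-1).
$$
Set $\hat\mu_a=\mu_i$ if $a$ is terminal, and $\hat\mu_a=0$ otherwise.

The variables of the program are:

- scalars $m_a\ge0$ and $z_a$ for $a\in\mathcal I$, and $\zeta_{i,t}$ for $t\in\mathcal S_i$;
- a matrix $Z\in\mathbb R^{\mathcal I\times\mathcal I}$ with blocks $Z^{ij}$;
- the Gram matrix of vectors $\lambda$ and $(r_a)_{a\in\mathcal I}$ with $\sum_ar_a=0$.

Put $D_i=\operatorname{diag}(m_a)_{a\in\mathcal I_i}$, $\mathcal S_i^*=\mathcal S_i\cup\{*\}$, and
$$
z^{i,*}=(z_{i,1},\dots,z_{i,n_i+1}),\qquad
z^{i,t}=(z_{i,1},\dots,z_{i,t},\zeta_{i,t},0,\dots,0).
$$
Define $\mathcal V$ as the maximum of $\sum_a\hat\mu_am_a$ subject to

**(P1)** $Z^{ii}$ is diagonal, and $Z_{ab}=\langle r_a,r_b\rangle=0$ whenever $b\lhd a$;

**(P2)** $\frac12(Z+Z^T)\succeq\operatorname{blkd}(\mu_iD_i)$, and $\begin{bmatrix}L_{ij}D_i&Z^{ij}\\(Z^{ij})^T&L_{ij}D_j\end{bmatrix}\succeq0$ for all $i,j$;

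**(P3)** $\|r_a\|^2\le\alpha_i^2m_a$, $\ \|\lambda\|^2\le B^2$, and $\sum_am_a\le R^2$;

**(P4)** $\begin{bmatrix}M_i^2&(z^{i,k})^T\\z^{i,k}&D_i\end{bmatrix}\succeq0$ for $k\in\mathcal S_i^*$, and $\zeta_{i,t}\le\sum_{s>t}z_{i,s}$ for $t\in\mathcal S_i$;

**(P5)** $\sum_{s>t}\big[(Z\mathbf 1)_{i,s}+\langle\lambda,r_{i,s}\rangle+z_{i,s}\big]\le0$ for all $i$ and $1\le t\le n_i$.

Informally, $m_a$ is the squared length of the part of $x_i^*$ discovered at step $a$. The terminal part is never discovered. The communication pattern enters only through the zeros in (P1).

### B. Certificates

**Definition 3.** A *certificate* consists of the following data.

**(C1)** Numbers $\nu_{i,t}>0$ for $t\le n_i$. Their partial sums are $w_{i,s}=\sum_{t<s}\nu_{i,t}$.

**(C2)** Matrices $W\succ0$ and $\begin{bmatrix}U^{ij}&H^{ij}/2\\(H^{ij})^T/2&V^{ij}\end{bmatrix}\succ0$, of the sizes in (P2). With $H=[H^{ij}]$, the matrix $E=W+H-w\mathbf 1^T$ must vanish at every entry of $Z$ that (P1) leaves free.

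**(C3)** Numbers $\kappa_B,\beta_a>0$ and $Y_{ab}\in\mathbb R$ such that
$$
\mathcal Q(\lambda,r)=\kappa_B\|\lambda\|^2+\sum_aw_a\langle\lambda,r_a\rangle+\sum_a\beta_a\|r_a\|^2+\sum_{b\lhd a}Y_{ab}\langle r_a,r_b\rangle
$$
is positive definite on the subspace $\sum_ar_a=0$. It suffices to check this for scalar arguments.

**(C4)** Matrices $\begin{bmatrix}\sigma^{i,k}&(f^{i,k})^T/2\\f^{i,k}/2&F^{i,k}\end{bmatrix}\succ0$ for $k\in\mathcal S_i^*$, with $f^{i,t}_{t+1}>0$ for $t\in\mathcal S_i$. They must satisfy $\sum_k\bar f^{i,k}_s=w_{i,s}$ for all $s$, where
$$\bar f^{i,t}_s=f^{i,t}_{\min(s,t+1)},\qquad \bar f^{i,*}=f^{i,*}.$$

**(C5)** A number $\kappa_R>0$ such that $P^i_{aa}<-\hat\mu_a$ for all $a$, where
$$
G^i=\sum_j(L_{ij}U^{ij}+L_{ji}V^{ji})-\mu_iW^{ii},
$$
$$
P^i=G^i+\sum_kF^{i,k}+\alpha_i^2\operatorname{diag}(\beta_a)_{a\in\mathcal I_i}-\kappa_R\mathbf 1\mathbf 1^T .
$$

The *cost* of the certificate is $\mathcal C=\kappa_RR^2+\kappa_BB^2+\sum_{i,k}\sigma^{i,k}M_i^2$.

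**Lemma 1.** *The maximum defining $\mathcal V$ is attained, and $\mathcal V$ is the infimum of the costs of certificates.*

*Proof.* See Appendix A. ∎

### C. The Scheme

Fix a certificate. The iterates start at $x_i^0=0$, with increments $\Delta_{i,t}=x_i^t-x_i^{t-1}$. Set $\phi_i^0=0$. For $1\le t\le n_i$ and $a=(i,t+1)$, define
$$
\begin{aligned}
\phi_i^t={}&\sum_{b\lhd a,\ j=i}\big[2P^i_{ab}I+(E_{ab}+E_{ba})C_{ii}\big]\Delta_b
+\sum_{b\lhd a,\ j\ne i}E_{ab}C_{ij}\Delta_b\\
&+A_i^T\sum_{b\lhd a}Y_{ab}A_j\Delta_b
+\sum_{s\in\mathcal S_i,\ s<t}\big(f^{i,s}_{t+1}-f^{i,s}_{s+1}\big)\gamma_i^s .
\end{aligned}
\tag{3}
$$
The four sums contain the player's own history, its estimates of the others, its price estimate, and its samples.

Separate the current increment by writing $\phi_i^t=\tilde\phi_i^t-Q_i^t\Delta_{i,t}$. With $b=(i,t)$,
$$
Q_i^t=-2P^i_{ab}I-(E_{ab}+E_{ba})C_{ii}-Y_{ab}A_i^TA_i .
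$$
The vector $\tilde\phi_i^t$ can be computed at the start of step $(i,t)$.

> **Algorithm 1: Augmented best responses from a certificate**
>
> At step $(i,t)$, player $i$ does the following.
>
> 1. Compute
> $$x_i^t=\operatorname*{argmin}_v\ \nu_{i,t}h_i(v)+\tfrac12\langle v-x_i^{t-1},Q_i^t(v-x_i^{t-1})\rangle+\langle\phi_i^{t-1}-\tilde\phi_i^t,v\rangle .$$
> 2. Send $\Delta_{i,t}$ and $A_i\Delta_{i,t}$, and relay received vectors, as the schedule permits.
> 3. If $t\in\mathcal S_i$, request a sample at
> $$y_i^t=x_i^t-\sum_{s\le t}\big(f^{i,t}_s/f^{i,t}_{t+1}\big)\Delta_{i,s}.$$
>
> **Return:** $\hat x_i=x_i^{n_i}$.

**Lemma 2.** *Under Assumption 2, every $Q_i^t$ is positive definite. Hence Algorithm 1 is a well-defined span method.*

*Proof.* See Appendix B. ∎

## IV. Exact Error Analysis

### A. General Schedules

**Theorem 1.** *Consider any schedule and the class of games satisfying Assumptions 1–3.*

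*(i) Given a certificate of cost $\mathcal C$, Algorithm 1 with exact oracles satisfies $\mathbb E\operatorname{err}(\hat x)\le\mathcal C$. With tolerance $\varepsilon\downarrow0$, the bound is $\mathcal C+O(\varepsilon)$, uniformly over the class.*

*(ii) $\mathcal R_{\rm span}\ge\mathcal V$, and $\mathcal R_\varepsilon\ge\mathcal V$ for every $\varepsilon>0$.*

*Consequently,*
$$
\mathcal R_{\rm span}=\lim_{\varepsilon\downarrow0}\mathcal R_\varepsilon=\mathcal V .
$$

*Proof.* See Appendices B and C. The last assertion then follows from Lemma 1. ∎

Theorem 1 also gives a way to prove rates. Any inequality satisfied by all feasible points of (P1)–(P5) bounds the error of the best scheme, without our knowing its coefficients. We use this next.

### B. Fixed Networks

Let $N\ge2$ players occupy a connected undirected graph with hop distances $d_{ij}$. Each player takes $n=KT$ steps and samples at all but the last. A message needs $T$ steps per hop:
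$$
(j,s)\preceq(i,t)\quad\Longleftrightarrow\quad s+Td_{ij}\le t .
\tag{4}
$$
For $\rho\in\mathbb R_+^N$, define
$$
\eta_i(\rho)=\frac{M_i}{\sqrt{KT}}+\frac{B\alpha_i\rho_i}{K},\qquad
\mathcal H(\rho)=\sum_i\frac{\eta_i(\rho)^2}{\mu_i}.
$$

**Theorem 2.** *Assume that all $\mu_i>0$, and use schedule (4). Fix the graph and the parameters, and let $K\to\infty$. The following hold uniformly in $T\ge1$.*

*(i) If $\rho_i+\rho_j\ge d_{ij}$ for all $i,j$, then*
$$
(1-o(1))\,\mathcal H(0)\le\mathcal V\le(1+o(1))\,\mathcal H(\rho)+o(K^{-2}).
$$

*(ii) Suppose the hop metric embeds isometrically in a finite metric tree $\mathbb T$. Then*
$$
\mathcal V=(1+o(1))\min_{c\in\mathbb T}\mathcal H\big(\operatorname{dist}(\cdot,c)\big)+o(K^{-2}),
$$
*where $c$ may lie inside an edge.*

*Proof.* See Appendices D and E. ∎

Part (ii) covers trees. It also covers complete graphs, whose metric is that of the leaves of a star with edges of length $1/2$.

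Suppose some $M_i>0$ and $T=o(K)$. Then part (i) gives, on every connected graph,
$$
\mathcal V\sim\frac1{KT}\sum_i\frac{M_i^2}{\mu_i}.
$$
The network, the coupling and the constraint do not affect this leading term, and no growth of $T$ is needed. In part (ii), the sampling and communication terms become comparable when $T$ is of order $K$. The coupling bounds $L_{ij}$ appear in neither term.

**Remark 2.** The upper bound in (i) remains valid if one vertex is a supplier as in Remark 1 and $\rho_0=0$. The supplier is then omitted from $\mathcal H$.

## V. Case Study

### A. Nash–Cournot and Two-Stage Assembly Games

In the Nash–Cournot game of [1], let $\Sigma\succ0$ be the price-sensitivity matrix and $Q_i\succ0$ the private quadratic cost matrix. The game has the form (1), with
$$
C_{ij}=A_i^T\Sigma A_j\quad(j\ne i),\qquad C_{ii}=2Q_i+2A_i^T\Sigma A_i .
$$
One may take $\mu_i=2\lambda_{\min}(Q_i)$. The random price term belongs to $q_i$. All remaining costs and the local constraints belong to $h_i$.

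The assembly game of [1] has the same type of coupling. Its $q_i$ is the expected purchase and recourse cost. The recourse cost is a maximum over finitely many dual vertices, so it extends to a Lipschitz convex function on the whole space.

In either game, add a supplier as vertex $0$ of a connected graph, and let $R$ and $B$ bound a solution of (2). By Theorem 1 and Remark 2, suitable certificates give
$$
\mathbb E\operatorname{err}(\hat x)\le(1+o(1))\sum_{i\ge1}\frac1{\mu_i}\left(\frac{M_i}{\sqrt{KT}}+\frac{B\alpha_id_{i0}}K\right)^2+o(K^{-2}).
$$

### B. Identical Parameters

Let $\mu_i=\mu>0$, $M_i=M$ and $\alpha_i=\alpha>0$. On the complete graph, Theorem 2 gives
$$
\mathcal V\sim\frac N\mu\left(\frac M{\sqrt{KT}}+\frac{B\alpha}{2K}\right)^2 .
$$
On a path with $M=0$, it gives
$$
\mathcal V\sim\frac{N(N^2-1)}{12}\cdot\frac{B^2\alpha^2}{\mu K^2}.
$$

## VI. Conclusion and Future Directions

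For affinely coupled stochastic games with a shared equality constraint, hard instances and augmented best-response schemes are the two sides of one semidefinite program. This determines the minimax error for every finite schedule.

The optimal coefficients are computed offline and depend on the whole schedule. The scheme also stores its history. It remains open whether bounded-memory or horizon-free schemes can match it. Nonlinear coupling and a closed form beyond tree metrics are also open.

## Appendix

### A. Proof of Lemma 1

Assign multipliers as follows:

- $\nu$ to (P5);
- the matrices of (C2) to (P2);
- $\beta,\kappa_B,\kappa_R$ to (P3);
- the matrices of (C4), and scalars $\theta_{i,t}\ge0$, to (P4);
- $-Y_{ab}$ to the orthogonality constraints in (P1).

The Lagrangian is
$$
\mathcal C+\sum_a(P^i_{aa}+\hat\mu_a)m_a+\sum_{a,b}E_{ab}Z_{ab}-\mathcal Q(\lambda,r)+\mathcal L(z,\zeta),
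$$
where $\mathcal L$ is linear. The coefficient of $\zeta_{i,t}$ in $\mathcal L$ is $f^{i,t}_{t+1}-\theta_{i,t}$. When these coefficients vanish, that of $z_{i,s}$ is $\sum_k\bar f^{i,k}_s-w_{i,s}$. Thus the dual program minimizes $\mathcal C$ subject to (C1)–(C5) with non-strict inequalities. Certificates are its strictly feasible points.

A certificate exists. Take $\nu\equiv1$, $W=I$, $H=w\mathbf 1^T-I$, $Y=0$, $\sigma\equiv1$ and $f^{i,t}=\mathbf 1$, and determine $f^{i,*}$ from (C4). Choose $U,V,F$ as large multiples of the identity, and choose $\beta,\kappa_B$ large. Finally choose $\kappa_R$ large.

The primal program is feasible at zero. When the primal is feasible and the dual is strictly feasible, semidefinite duality gives equal values and primal attainment [23]. Strictly feasible points are dense in the dual feasible set, by convexity. ∎

### B. Proofs of Lemma 2 and Theorem 1(i)

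For a matrix $X$ indexed by $\mathcal I_i$, write $[X]=\sum_{a,b\in\mathcal I_i}X_{ab}\langle\Delta_a,\Delta_b\rangle$. For arbitrary vectors $\Delta_a$ in the players' spaces,
$$
\sum_{a,b}(w_a+E_{ab})\langle\Delta_a,C_{ij}\Delta_b\rangle+\sum_i[G^i]\ge0 .
\tag{5}
$$
To see this, note that $w_a+E_{ab}=(W+H)_{ab}$, and decompose the matrices in (C2) into rank-one terms. A term $uu^T$ of $W$ gives the monotonicity inequality at $x_i=\sum_{a\in\mathcal I_i}u_a\Delta_a$. A rank-one term of the $(i,j)$ matrix gives an inequality of the form
$$2\langle v,C_{ij}v'\rangle+L_{ij}(\|v\|^2+\|v'\|^2)\ge0 .$$

*Positive definiteness.* Let $b=(i,t)$ and $a=(i,t+1)$. Take $\Delta_b=v$, $\Delta_a=-v$, and all other increments zero. The $w$ terms in (5) cancel, and $E_{aa}=E_{bb}=0$. Hence
$$
[G^i]-(E_{ab}+E_{ba})\langle v,C_{ii}v\rangle\ge0 .
$$
Condition (C3), with $\lambda=0$ and $r_b=-r_a=A_iv$, gives
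$$
\alpha_i^2(\beta_a+\beta_b)\|v\|^2-Y_{ab}\|A_iv\|^2\ge0 .
$$
Also $[F^{i,k}]\ge0$ and $[\mathbf 1\mathbf 1^T]=0$. Adding these relations yields
$$\langle v,Q_i^tv\rangle\ge-(P^i_{aa}+P^i_{bb})\|v\|^2 .$$
Lemma 2 follows from (C5).

*Error bound.* Now let $\Delta$ be the increments of Algorithm 1, completed by $\Delta_{i,n_i+1}=x_i^*-\hat x_i$. Then $\sum_s\Delta_{i,s}=x_i^*$. All increments are square integrable, because each best response is Lipschitz in its linear term. We add (5) to four further inequalities.

First, apply (C3) to $\lambda^*$ and $r_a=A_i\Delta_a$, and use $\|x^*\|\le R$:
$$
\begin{aligned}
&\kappa_BB^2+\kappa_R\big(R^2-\|x^*\|^2\big)+\sum_aw_a\langle A_i^T\lambda^*,\Delta_a\rangle\\
&\qquad+\sum_a\alpha_i^2\beta_a\|\Delta_a\|^2+\sum_{b\lhd a}Y_{ab}\langle\Delta_a,A_i^TA_j\Delta_b\rangle\ge0 .
\end{aligned}
\tag{6}
$$
Here $\|x_i^*\|^2=[\mathbf 1\mathbf 1^T]$ for each player.

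Second, (C4) gives, for each $k\in\mathcal S_i^*$,
$$
\sigma^{i,k}\|\gamma_i^k\|^2+\sum_sf^{i,k}_s\langle\gamma_i^k,\Delta_{i,s}\rangle+[F^{i,k}]\ge0 .
\tag{7}
$$

Third, the choice of $y_i^t$ makes $\sum_s\bar f^{i,t}_s\Delta_{i,s}=f^{i,t}_{t+1}(x_i^*-y_i^t)$. Unbiasedness and monotonicity of $\partial q_i$ therefore give, for $t\in\mathcal S_i$,
$$
\mathbb E\sum_s\bar f^{i,t}_s\langle\gamma_i^*-\gamma_i^t,\Delta_{i,s}\rangle\ge0 .
\tag{8}
$$

Fourth, optimality of $x_i^t$ gives $g_i^t\in\partial h_i(x_i^t)$ with $\nu_{i,t}g_i^t=\phi_i^t-\phi_i^{t-1}$. Hence
$$
\sum_s\langle w_{i,s}g_i^*-\phi_i^{s-1},\Delta_{i,s}\rangle
=\sum_t\nu_{i,t}\langle g_i^*-g_i^t,x_i^*-x_i^t\rangle\ge0 .
\tag{9}
$$

Sum (5)–(9) over all their indices and take expectations. Since $\sum_k\bar f^{i,k}_s=w_{i,s}$, the terms containing $w_a$ combine into
$$w_a\langle\Delta_a,\ (Cx^*)_i+A_i^T\lambda^*+\gamma_i^*+g_i^*\rangle=0 .$$
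The remaining cross terms are those with $E$, those with $Y$, the off-diagonal terms of $[P^i]$, and those with $f-\bar f$. By (C2) and (3), they add up to $\sum_{i,s}\langle\phi_i^{s-1},\Delta_{i,s}\rangle$, which cancels against (9). Using $\mathbb E\|\gamma_i^k\|^2\le M_i^2$, we obtain
$$
\sum_a(-P^i_{aa})\,\mathbb E\|\Delta_a\|^2\le\mathcal C .
\tag{10}
$$
By (C5), the left side is at least $\mathbb E\operatorname{err}(\hat x)$.

*Tolerance.* Define $\Delta$ and $\phi$ by the exact formulas from the returned decisions and samples, and put
$$\Upsilon^2=\sum_a\|\Delta_a\|^2+\sum_{i,k}\|\gamma_i^k\|^2 .$$
All coefficients are fixed, and all matrices have norms bounded by the parameters. So the identity for $\nu_{i,t}g_i^t$ holds up to $O(\varepsilon\Upsilon)$, and each sample point moves by $O(\varepsilon\Upsilon)$. Only (8) and (9) are affected, and (10) gains a term $O(\varepsilon\,\mathbb E\Upsilon^2)$. For small $\varepsilon$, the strict inequalities in (C5) absorb the part involving $\Delta$. The rest is $O(\varepsilon)$. ∎

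### C. Proof of Theorem 1(ii)

*The game.* Take any feasible point of (P1)–(P5), and realize $\lambda$ and the $r_a$ in $\mathbb R^{|\mathcal I|+1}$. Give player $i$ an orthonormal basis $(e_a)_{a\in\mathcal I_i}$. Put $\ell_a=\sqrt{m_a}$ and use the convention $0/0=0$. Define
$$
\xi_i^t=\sum_{s\le t}\ell_{i,s}e_{i,s},\qquad x_i^*=\xi_i^{n_i+1},\qquad \lambda^*=\lambda,
$$
$$
\langle e_a,Ce_b\rangle=\frac{Z_{ab}}{\ell_a\ell_b},\qquad
A_ie_a=\frac{r_a}{\ell_a},\qquad
\pi_i^k=\sum_s\frac{z^{i,k}_s}{\ell_{i,s}}e_{i,s}.
$$
If $\ell_a=0$, then (P2)–(P4) force the corresponding numerators to vanish. In that case reset $\langle e_a,Ce_a\rangle=\mu_i$.

Let $h_i$ be the indicator of $\mathcal X_i=\operatorname{conv}\{\xi_i^1,\dots,\xi_i^{n_i+1}\}$, and let
$$q_i(v)=\max_{k\in\mathcal S_i^*}\langle\pi_i^k,v\rangle .$$
The sampling oracle returns the earliest maximizing $\pi_i^k$, with $*$ ordered last.

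Conditions (P1) and (P2) give the required properties of $C$. The columns of $A_i$ are orthogonal by (P1), so (P3) gives $\|A_i\|\le\alpha_i$. Also $\sum_iA_ix_i^*=\sum_ar_a=0$, $\|x^*\|\le R$ and $\|\lambda^*\|\le B$.

Condition (P4) gives $\|\pi_i^k\|\le M_i$ and $\langle\pi_i^t,x_i^*\rangle\le\langle\pi_i^*,x_i^*\rangle$. Thus $\pi_i^*\in\partial q_i(x_i^*)$. Condition (P5) reads
$$
\langle x_i^*-\xi_i^t,\ (Cx^*)_i+A_i^T\lambda+\pi_i^*\rangle\le0\qquad(1\le t\le n_i).
\tag{11}
$$
This is (2), with $g_i^*$ normal to $\mathcal X_i$ at $x_i^*$. The game therefore satisfies Assumptions 1–3.

*What a step reveals.* At step $a=(i,t)$, call the following subspaces *known*:

- in player $j$'s space, $\operatorname{span}\{e_b:b\in\mathcal I_j,\ b\preceq a\}$;
- in the price space, $\operatorname{span}\{r_b:b\preceq a\}$.

Call their orthogonal complements *hidden*. Suppose the argument of a query is known.

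1. Products with $C_{ij}$, $A_i$ and $A_i^T$ are known. Indeed, $b\preceq a$ implies $b\lhd(i,s)$ for every $s>t$, so (P1) applies.
2. An augmented best response is known. The matrix $Q$ is diagonal and positive. Deleting the coordinates after $t$ maps $\mathcal X_i$ into itself and does not increase the objective.
3. A sample is known at step $(i,t+1)$. At a known point, all $\pi_i^k$ with $k\ge t$ or $k=*$ have the same value. The returned index is therefore at most $t$.

By induction along $\preceq$, a span method stays in the known subspaces. Its output is orthogonal to $e_{i,n_i+1}$, so its error is at least $\sum_a\hat\mu_am_a$. This proves $\mathcal R_{\rm span}\ge\mathcal V$.

*Randomized methods.* Embed each of the $N+1$ spaces in $\mathbb R^{\mathsf d}$ by independent uniformly random isometries. Extend $C_{ii}$ by $\mu_iI$ on the added directions, and extend the other matrices by zero. Define $h_i$ and $q_i$ from the embedded vectors. Assumptions 1–3 still hold. "Known" and "hidden" now refer to the images of the subspaces above.

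Consider an *ideal* oracle that deletes the hidden component of its argument before answering. For a product with $C_{ii}$, it returns $\mu_iv+(C_{ii}-\mu_iI)v'$, where $v'$ is the argument $v$ after deletion. By observations 1–3, each ideal answer is determined by the query and by the isometries restricted to the subspaces known when the answer arrives. By induction, every query at step $a$ of the ideal run depends only on those restrictions at $a$ and on the method's random seed.

Condition on this information, and put $d_0=|\mathcal I|+1$. Each hidden unit vector is uniform on the sphere of a subspace of dimension at least $\mathsf d-d_0$. The hidden component of a query $v$ thus has expected squared norm at most $d_0\|v\|^2/(\mathsf d-d_0)$. The number of queries is bounded. By Markov's inequality, all ideal answers meet tolerance $\varepsilon$ with probability tending to one as $\mathsf d\to\infty$.

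Let the actual oracle give the ideal answer when it meets the tolerance, and the exact answer otherwise. The two runs then agree with probability tending to one.

Projecting $\hat x_i$ onto the ball of radius $R$ does not increase the error. The same estimate shows that its component along the embedded $e_{i,n_i+1}$ tends to zero in probability. Hence the expected error, averaged over the isometries, has lower limit at least $\sum_a\hat\mu_am_a$. The worst case is at least the average, so $\mathcal R_\varepsilon\ge\mathcal V$. ∎

### D. Proof of the Upper Bounds in Theorem 2

Let $\bar d$ be the diameter. Replacing $\rho_i$ by $\min(\rho_i,\bar d)$ preserves the hypothesis and does not increase $\mathcal H$. We therefore assume $\rho_i\le\bar d$, so that $\mathcal H=\mathcal H(\rho)=O(1/K)$.

Take any feasible point and the game built from it in Appendix C. Write $x=x^*$, and split it by step number as $x=x^{\le t}+x^{>t}$. Put
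$$
\Lambda(y)=\sum_i\mu_i\sum_{t>y}m_{i,t}.
$$
The objective value is $\Lambda(n)$.

Fix $0<u<v\le1$. Choose $\chi\in C_c^\infty(\mathbb R)$ such that, on $(-\infty,2]$, the derivative $\chi'$ takes values in $[0,1]$ and has compact support in $(u,v)$. The value $\chi(v)$ can be taken arbitrarily close to $v-u$. Set
$$
w(y)=\chi(y/n)^2,\qquad \nu_t=w(t+1)-w(t),\qquad X_i^2=\sum_{t\le vn}w(t)m_{i,t}.
$$
For large $K$ and $t\le n+1$, both $\nu_{t-1}$ and $w'(t)$ lie in $[0,2\sqrt{w(t)}/n]$, and both vanish when $t>vn$.

Let $\mathsf Te_{i,t}=t\,e_{i,t}$. By (P4), $-\langle\pi_i^*,x_i^{>t}\rangle\le M_i\ell_{i,t+1}$ for $1\le t\le n$. Multiply (11) by $\nu_t$, sum over $i$ and $t$, and use $\langle x^{>t},Cx^{>t}\rangle\ge\Lambda(t)$. This gives
$$
\begin{aligned}
\sum_i\mu_iX_i^2+\chi(v)^2\Lambda(vn)\le{}&\sum_{i,t}M_i\nu_t\ell_{i,t+1}
+\sum_t\nu_t\,|\langle x^{>t},Cx^{\le t}\rangle|\\
&+B\Big\|\sum_iA_iw(\mathsf T)x_i\Big\| .
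\end{aligned}
\tag{12}
$$

*Sampling term.* By Cauchy–Schwarz, the first sum is at most $\sum_i2M_iX_i/\sqrt n$.

*Coupling term.* By (P1), $\langle x^{>t},Cx^{\le t}\rangle$ involves only coordinates within $\bar dT$ steps of $t$. For large $K$, these lie beyond $un$ whenever $\nu_t\ne0$. Each coordinate is counted at most $2\bar dT$ times, and $\nu_t\le2/n$. The second sum is therefore $O(\Lambda(un)/K)$.

*Constraint term.* On the span of the $r_a$, let $\Theta$ be the symmetric operator whose spectral subspace for $(-\infty,y]$ is
$$\operatorname{span}\{r_{j,s}:s+T\rho_j\le y\}.$$
If $s+T\rho_j<t-T\rho_i$, then $s+Td_{ij}\le t-1$, so $r_{j,s}\perp r_{i,t}$. Thus $r_{i,t}$ lies in the spectral subspace for $[t-T\rho_i,\ t+T\rho_i]$.

It follows that $\Gamma_i(s)=e^{\mathrm is\Theta}A_ie^{-\mathrm is\mathsf T}$ is an exponential sum with frequencies in $[-T\rho_i,T\rho_i]$ and norm at most $\alpha_i$. Bernstein's inequality [24] states that a scalar exponential sum $f$ with frequencies in $[-\omega,\omega]$ satisfies $\sup|f'|\le\omega\sup|f|$. Applying it to matrix elements between unit vectors gives
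$$
\|\Gamma_i'(s)\|\le\alpha_iT\rho_i,\qquad \|\Gamma_i''(s)\|\le\alpha_iT^2\rho_i^2 .
$$
Write $w(y)=\int\hat w(s)e^{\mathrm isy}\,ds$. Taylor's formula yields
$$
w(\Theta)A_i=\int\hat w(s)\Gamma_i(s)e^{\mathrm is\mathsf T}ds
=A_iw(\mathsf T)-\mathrm i\,\Gamma_i'(0)w'(\mathsf T)+\Omega_i,
$$
where
$$\|\Omega_i\|\le\tfrac12\alpha_iT^2\rho_i^2\int s^2|\hat w(s)|\,ds=O(K^{-2}).$$
For large $K$, the function $w$ vanishes on $(-\infty,un+\bar dT]$. Hence $\Omega_ie_{i,t}=0$ for $t\le un$. Since $\sum_iA_ix_i=0$, we conclude that
$$
\Big\|\sum_iA_iw(\mathsf T)x_i\Big\|\le\sum_i\frac{2\alpha_i\rho_i}KX_i+O\big(K^{-2}\sqrt{\Lambda(un)}\big).
$$

*Conclusion.* Insert the three bounds in (12), and use $2\eta_iX_i-\mu_iX_i^2\le\eta_i^2/\mu_i$:
$$
\chi(v)^2\Lambda(vn)\le\mathcal H+O\big(K^{-1}\Lambda(un)+K^{-2}\sqrt{\Lambda(un)}\big).
\tag{13}
$$
The constants do not depend on $T$, on $\rho$, or on the feasible point.

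Fix a small $\delta>0$, and start from $\Lambda=O(1)$. Taking $(u,v)=(\delta,2\delta)$ in (13) gives $\Lambda(2\delta n)=O(1/K)$. Taking $(2\delta,3\delta)$ then gives $\Lambda(3\delta n)=O(\mathcal H+K^{-2})$. Finally, $(3\delta,1)$ gives
$$
(1-4\delta)^2\Lambda(n)\le\big(1+O(1/K)\big)\mathcal H+O(K^{-5/2}).
$$
Since $\delta$ is arbitrary, the upper bound in (i) follows. The one in (ii) is the case $\rho_i=\operatorname{dist}(i,c)$.

A supplier with $\rho_0=0$ has constant $\Gamma_0$ and contributes to none of the three bounds. This proves Remark 2. ∎

### E. Proof of the Lower Bounds in Theorem 2

We construct feasible points, first for (ii). We may shrink $\mathbb T$ to the subtree spanned by the players, which does not change the minimum. Let $c$ be a minimizer, and put $\rho_i=\operatorname{dist}(i,c)\le\bar d$. Fix $\delta\in(0,1)$, and set
$$
\vartheta=1-\delta,\qquad v_i=\frac{\vartheta^2\eta_i(\rho)}{\mu_i},\qquad \psi(y)=\frac{\sqrt n}{y+\delta n}.
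$$

*Masses.* Define
$$
m_{i,1}=v_i^2,\qquad m_{i,t}=v_i^2\psi(t-1)\psi(t)\quad(2\le t\le n),\qquad m_{i,n+1}=v_i^2\sqrt n\,\psi(n).
$$
Telescoping gives
$$
\sum_{s>t}m_{i,s}=v_i^2\sqrt n\,\psi(t)\qquad(1\le t\le n).
\tag{14}
$$
Take $Z=\operatorname{blkd}(\mu_iD_i)$, which satisfies (P1) and (P2). The total mass tends to zero, so it is at most $R^2$ for large $K$.

*Samples.* Set $z_{i,1}=0$, and determine the other $z_{i,s}$ by
$$
\sum_{s>t}z_{i,s}=-\vartheta^2M_iv_i\psi(t)\qquad(1\le t\le n).
\tag{15}
$$
Let $\zeta_{i,t}$ equal this sum. Direct computation gives
$$
\sum_s\frac{z_{i,s}^2}{m_{i,s}}\le\frac{2M_i^2}{\delta n},\qquad
\frac{\zeta_{i,t}^2}{m_{i,t+1}}\le\vartheta^4M_i^2\Big(1+\frac1{\delta n}\Big).
$$
By Schur complements, (P4) holds for large $K$.

*Balancing the branches.* Call the components of $\mathbb T\setminus\{c\}$ branches. Give player $i$ the weight $\vartheta\alpha_iv_i$. Moving $c$ into a branch cannot decrease $\mathcal H$. Differentiating shows that the weight of each branch is at most the total weight outside it.

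Let $\varrho_i$ be the weight of player $i$, except for a player located at $c$. For that player, let $\varrho_i$ be the positive part of the weight of the heaviest branch minus the weight of all other branches. Then $0\le\varrho_i\le\vartheta\alpha_iv_i$ for all $i$.

Among the branch weights and this central weight, none exceeds the sum of the others. They are therefore the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $\omega_i\in\mathbb R^2$, constant on each branch, with $\sum_i\varrho_i\omega_i=0$.

*Constraint vectors.* Regard this plane as a subspace of $\mathbb R^3$ with unit normal $\mathbf e$. Let $J=[-\bar dT,\ n+\bar dT]$. Partition $\mathbb R$ into
$$I_1=(-\infty,1],\qquad I_t=(t-1,t]\quad(2\le t\le n),\qquad I_{n+1}=(n,\infty).$$
In $L^2(J;\mathbb R^3)$, define $\lambda(y)=\vartheta Bn^{-1/2}\mathbf e$ and
$$
r_{i,t}(y)=\frac{\varrho_i\psi(y)}2\Big[(\omega_i+\mathbf e)1_{I_t}(y-T\rho_i)+(\omega_i-\mathbf e)1_{I_t}(y+T\rho_i)\Big].
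$$
Then $\sum_{i,t}r_{i,t}=\psi\sum_i\varrho_i\omega_i=0$.

To check (P1), suppose $s+Td_{ij}\le t-1$. There are two cases.

- If $i$ and $j$ are not in a common branch, then $\rho_i+\rho_j=d_{ij}$. The functions $r_{j,s}$ and $r_{i,t}$ have disjoint supports.
- If they are in a common branch, the mixed terms vanish because $\omega_i+\mathbf e\perp\omega_i-\mathbf e$. The other terms have disjoint supports because $|\rho_i-\rho_j|\le d_{ij}$.

To check (P3), note that $\psi$ changes by a factor $1+O(1/K)$ over distances $O(T)$. Thus
$$\|r_{i,t}\|^2\le\big(1+O(1/K)\big)\vartheta^2\alpha_i^2m_{i,t}\qquad(2\le t\le n).$$
For $t=1$ and $t=n+1$, we have $\|r_{i,t}\|^2=O(\alpha_i^2v_i^2/K)$, while $m_{i,t}\ge v_i^2/2$. Also $\|\lambda\|^2=\vartheta^2B^2(1+2\bar d/K)$. So (P3) holds for large $K$.

Finally, by convexity of $\psi$,
$$
\sum_{s>t}\langle\lambda,r_{i,s}\rangle
=-\frac{\vartheta B\varrho_i}{2\sqrt n}\int_{t-T\rho_i}^{t+T\rho_i}\psi(y)\,dy
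\le-\vartheta^2v_i\sqrt n\,\psi(t)\,\frac{B\alpha_i\rho_i}K .
\tag{16}
$$
By (14)–(16), the left side of (P5) is at most $v_i\sqrt n\,\psi(t)\big(\mu_iv_i-\vartheta^2\eta_i(\rho)\big)=0$.

The point is therefore feasible, with objective value
$$
\sum_i\frac{\mu_iv_i^2}{1+\delta}=\frac{(1-\delta)^4}{1+\delta}\,\mathcal H(\rho).
$$
Letting $\delta\downarrow0$ proves the lower bound in (ii). For (i), use the same masses and samples with $\rho=0$, $r=0$ and $\lambda=0$. ∎
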